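# The Critical Temperature of Knowledge Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

A distilled student is usually trained on teacher probabilities softened at a temperature $T$. In the semiparametric view of Dao et al. (2021), the goal is the student that the softened Bayes probabilities would have produced, and labels serve to correct the teacher. We ask how much of the teacher's error labels can remove. For a black-box teacher with squared Hellinger error $\kappa$, we determine the minimax error floor up to constants, for every temperature and every bounded convex student class. When $T\ge2$, ignoring the labels is optimal. When $1<T<2$, labels help, but loss correction and every other fixed per-example relabeling are polynomially suboptimal. At $T=4/3$, for example, under an $\ell_2/\ell_4$ ratio condition, the worst-case floor is of order $1$ for the orthogonal loss, $\kappa$ for vanilla distillation, $\kappa^{5/4}$ for the best loss correction, and $\kappa^{3/2}$ for the best method. We attain the optimum, without knowing $\kappa$, by editing the teacher's probabilities before distilling.

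## 1 Introduction

Knowledge distillation (KD) fits a small student to the class probabilities of a large teacher, typically after raising them to the power $1/T$ and renormalizing (Hinton et al., 2015). Following Menon et al. (2020), Dao et al. (2021) regard the teacher as an estimate of the Bayes probabilities. They bound the error that the student inherits and reduce it with a *$\gamma$-corrected loss*, which adds a term linear in the label residual. Their lower bounds concern vanilla KD only, so they do not say what the best use of labels would achieve.

At $T=1$ this is easy, since a label is an unbiased estimate of the ideal soft target. At any other temperature the target is nonlinear in the Bayes probabilities, and for $T>1$ its derivative blows up at unlikely classes. These are the classes that tempering is meant to bring out. We therefore ask: **at temperature $T$, how much teacher error can labels remove, and does loss correction remove that much?**

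In Sec. 3 we introduce the *blind radius* of a student class and show that its square lower bounds the excess risk of every method at every sample size. Vanilla KD attains this bound for all student classes when $T\ge2$. In Sec. 4 we attain it for $T<2$ by a targeting step, which moves the teacher's probabilities until they pass a family of clipped residual tests. We then show that loss correction falls short by a power of $\kappa$ throughout $1<T<2$. Dao et al. asked whether further semiparametric techniques, such as targeted learning, can improve KD. In terms of worst-case rates, the answer is yes.

**Related work.** We use the structure-agnostic model of Balakrishnan et al. (2023), in which only the accuracy of a nuisance estimate is known. They and Jin and Syrgkanis (2025) prove that first-order debiasing is optimal for large classes of regular scalar targets. Polyanskiy and Wu (2019) show that averages of per-example scores are minimax up to constants for scalar linear and separable functionals. Our separation shows that per-example scores lose this optimality when the target is a student model. For function-valued targets, the second-order bounds of Foster and Syrgkanis (2023) and Dao et al. (2021) require derivative bounds that fail at small probabilities. Dorn (2025) studies clipped corrections for scalar effects under weak overlap. Recent analyses of KD by Yamamoto and Wainwright (2026) and Xie et al. (2026) target the minimizer of the label risk, which corresponds to $T=1$.

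Our method draws on several earlier ideas. Updating a nuisance before plugging it in is targeted learning (van der Laan and Rubin, 2006), extended to function-valued targets by Vansteelandt and Morzywołek (2023) and van der Laan et al. (2024). Our constraints are of the multiaccuracy type (Hébert-Johnson et al., 2018), imposed by minimum distance (Donoho and Liu, 1988). The closest procedure is that of Gu (2026), building on Gu et al. (2026), which edits in-sample weights under adversarial moment constraints. There the target is scalar, and the gain comes from a hypothesis class that approximates the nuisance. We have no such class. Direction-dependent truncation, and the exponent $3/4$ under fourth moments, come from robust mean estimation (Catoni and Giulini, 2017; Steinhardt et al., 2018; Lugosi and Mendelson, 2021). Our minimax lower bound uses random signs on a fine partition, as in Robins et al. (2009) and Balakrishnan et al. (2023).

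## 2 Tempered Distillation Background

We observe $n$ independent copies of $Z=(X,Y)$, where $Y\in\{e_1,\dots,e_k\}$ has Bayes probabilities $p_0(x)=\mathbb E[Y\mid X=x]$. We write $\mathbb E_n$ for the sample average and $|\cdot|$ for the Euclidean norm. We also write $\|v\|_r=(\mathbb E|v(X)|^r)^{1/r}$, $\|v\|=\|v\|_2$, and $\|v\|_n^2=\mathbb E_n|v(X)|^2$.

**The loss.** Fix $T\ne1$, and put $\beta=1/T$ and $b=\min(\beta,1)$. Define
$$s(p)_j=\frac{p_j^\beta}{\sum_l p_l^\beta},\qquad \Psi(a)=\log\sum_j e^{a_j},\qquad \ell(a,t)=\Psi(a)-\langle a,t\rangle .$$
After absorbing $\beta$ into the student's logits, the annealed cross-entropy (ACE) loss is $\ell(f(x),s(p(x)))$. As in Dao et al., the target $f_0$ minimizes $L(f)=\mathbb E\,\ell(f(X),s(p_0(X)))$ over a class $\mathcal F$. We study the excess risk $\mathcal E(f)=L(f)-L(f_0)$.

**The student.** The class $\mathcal F$ is convex and compact in $L^2(P_X)$, and its members satisfy $\sum_jf_j(x)=0$ and $|f(x)|\le M$. Let $\mathcal V=\mathcal F-\mathcal F$. We assume that empirical minimizers exist and that suprema can be taken over countable subclasses. Constants $c,C>0$ depend only on $(k,T,M)$ unless stated otherwise.

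Every coordinate of $\nabla\Psi(f(x))$ is at least $\sigma=e^{-2M}/k$. The quadratic form of $\nabla^2\Psi(f(x))$ is a variance under this probability vector, so it lies between $\sigma|a|^2$ and $|a|^2$ when $\sum_j a_j=0$. Hence
$$\mathcal E(f)\ge\tfrac\sigma2\|f-f_0\|^2\qquad\text{for } f\in\mathcal F. \tag{1}$$

**The teacher.** The teacher $\hat p$ is a fixed function, for instance one trained on another fold. For $\kappa\in(0,1]$, it is *$\kappa$-accurate* if
$$\mathbb E\,h^2(p_0(X),\hat p(X))\le\kappa,\qquad h^2(p,q)=\sum_j(\sqrt{p_j}-\sqrt{q_j})^2 .$$
Since $h^2\le\mathrm{KL}$, this holds whenever the teacher's excess log loss is at most $\kappa$. We assume nothing else about $p_0$ or $\hat p$. *Vanilla KD* minimizes $\mathbb E_n\ell(f(X),s(\hat p(X)))$ over $\mathcal F$.

## 3 The Error Floor of Distillation

Two radii govern our results. The first measures sampling error and the second measures what labels cannot reveal.

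**Critical radius.** Let $\delta_n$ satisfy
$$\mathbb E\sup_{v\in\mathcal V,\ \|v\|\le r}\mathbb E_n\langle\xi,v(X)\rangle\le\delta_nr\qquad\text{for all } r\ge\delta_n,$$
whenever the pairs $(X_i,\xi_i)$ are i.i.d. with $\mathbb E[\xi\mid X]=0$ and $\mathbb E[|\xi|^2\mid X]\le1$. If $\mathcal F$ has dimension $d$, Cauchy–Schwarz allows $\delta_n^2=d/n$. For a failure probability $\zeta\in(0,1]$, put
$$\delta^2=\delta_n^2+\frac1n\log\frac{e\log(en)}\zeta .$$

**Blind radius.** For an exponent $a\in(0,1]$, define
$$\omega_a(v)=\sup\big\{\mathbb E[\,|v(X)|\,u(X)^a\,]:\ 0\le u\le1,\ \mathbb Eu(X)\le\kappa\big\},$$
$$\rho_a=\inf\Big\{r>0:\ \sup_{v\in\mathcal V,\ \|v\|\le r}\omega_a(v)\le r^2\Big\}.$$
We call $\rho_b$ the *blind radius*. The quantity $\omega_b(v)$ is the largest correlation of $v$ with a perturbation $R$ such that $|R|\le1$ and $\mathbb E|R|^{\max(T,1)}\le\kappa$. So the temperature acts as a Lebesgue exponent. Because $\omega_a$ is homogeneous and $\mathcal V$ is convex and contains $0$,
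$$\omega_a(v)\le\rho_a\max(\rho_a,\|v\|)\qquad\text{for } v\in\mathcal V. \tag{2}$$

**Theorem 1 (Error floor).** *Let $P_X$ be atomless and $n$ arbitrary. Consider any learner that receives $P_X$, $\hat p$, $\kappa$ and the sample, and returns $\hat f\in\mathcal F$. There is a pair $(\hat p,p_0)$ with $\mathbb E\,\mathrm{KL}(p_0\|\hat p)\le\kappa$ and $\frac12\hat p\le p_0\le\frac32\hat p$ for which*
$$\mathcal E(\hat f)\ge c\rho_b^2\qquad\text{with probability at least } 1/3 .$$

The proof is in App. B. The constant degenerates as $T\to1$, where training on the labels has no floor. The next result is proved in App. C.

**Theorem 2 (Vanilla KD analysis).** *For every $\kappa$-accurate teacher, vanilla KD satisfies*
$$\mathcal E(\hat f)\le C\big(\rho_{\min(\beta,1/2)}^2+\delta^2\big)\qquad\text{with probability at least } 1-\zeta.$$

For $T\ge2$ the radii in Thms. 1 and 2 coincide. Thus, **for every student class, no number of labels improves the worst-case floor of vanilla KD by more than a constant factor once $T\ge2$.** Thm. 5 will show that the threshold $2$ is exact.

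**Other losses and teacher guarantees.** The squared error logit loss fares worse. Take $k=2$, constant students, and the teacher $(a,1-a)$ with $a=\kappa/4$. As in App. B, a truth equal to $a(1\pm\frac12)$ with random signs on a fine partition cannot be told apart from the teacher. Yet it shifts the target $\mathbb E\log p_{0,1}(X)$ by $\frac12\log\frac34+o_P(1)$, however small $\kappa$ is.

If the teacher is only known to satisfy $\mathbb E|\hat p-p_0|^2\le\kappa$, vanilla KD is optimal for all $T>1$, with floor $\rho_{\beta/2}^2$. To see this, take $a=a_0\sqrt u$ in App. B, and use $|s(p)-s(q)|\le C|p-q|^\beta$ in App. C.

## 4 Reaching the Floor with Labels

The derivative of $s$ with respect to $q_j$ is
$$J_j(q)=\frac{\beta q_j^{\beta-1}}{\sum_lq_l^\beta}\,\big(e_j-s(q)\big),\qquad |J_j(q)|\le Kq_j^{b-1},\qquad K=2\beta k^{\beta-b}.$$
We set $J_j(q)=0$ when $q_j=0$. The Neyman-orthogonal loss trains the student on the soft label
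$$s(\hat p)+\sum_jJ_j(\hat p)(y_j-\hat p_j). \tag{3}$$

When $T>1$, a class with teacher probability $\tau$ gets a weight of order $\tau^{\beta-1}$. This is right if the teacher is slightly wrong, but it overshoots if the teacher is confidently wrong. The harm done at $x$ depends on the size of $v(x)$, where $v$ is the direction in which the student might move. In high dimension, every $x$ can be an outlier for some $v$. This suggests clipping the product $\langle v,J_j\rangle$, separately for each direction.

### 4.1 Combating teacher error with clipped targeting

Let $c_\lambda(q,a)\in\mathbb R^k$ have as its $j$th coordinate $\langle a,J_j(q)\rangle$ clipped to $[-2K\lambda,2K\lambda]$. Let $\Lambda=\{2^{-i}:0\le i\le\lceil\log_2n\rceil\}$, and let $C_0$ be a sufficiently large constant. *Targeted KD* has two steps.

1. Choose probability vectors $\tilde p_1,\dots,\tilde p_n$ and a number $\eta$ to minimize $\eta$, subject to $\mathbb E_nh^2(\tilde p,\hat p)\le\eta$ and
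$$\big|\mathbb E_n\langle c_\lambda(\hat p,v),\,Y-\tilde p\rangle\big|\le\lambda\eta+\tfrac\sigma{32}\|v\|_n^2+C_0\delta^2\qquad\text{for all } v\in\mathcal V,\ \lambda\in\Lambda. \tag{4}$$
2. Return the minimizer $\hat f$ of $\mathbb E_n\ell(f(X),s(\tilde p))$ over $\mathcal F$.

Step 1 is a convex program. It is always feasible, since one can take $\tilde p_i=Y_i$ and $\eta=2$. It does not use $\kappa$.

**Theorem 3 (Targeted KD analysis).** *Let $T<2$. For every $\kappa$ and every $\kappa$-accurate teacher, Targeted KD satisfies*
$$\mathcal E(\hat f)\le C(\rho_b^2+\delta^2)\qquad\text{with probability at least } 1-\zeta .$$

The proof is in App. C. The bound does not involve the smallest class probability. For cross-fitting with $B$ folds, one can run the method on each fold and average the students. By convexity, the bound then holds with $n/B$ and $\zeta/B$ in place of $n$ and $\zeta$.

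Thms. 1–3 identify the floor as $\rho_b^2$ whenever $P_X$ is atomless and $\delta_n\to0$. They also give full minimax rates, as in the following example, proved in App. D. Write $\mathbf e=e_1-e_2$.

**Corollary 4 (Sobolev students).** *Let $X=(W,U)$, where $W$ is uniform on $[0,1]^D$ and $U\in\{1,\dots,k\}$ has an unknown conditional law. Let $\mathcal F=\{z(W)\mathbf e:\|z\|_{H^m}\le1\}$ for an integer $m>D/2$, and put $\nu=D/(2m)$. Up to constants depending on $(k,T,m,D)$, the minimax expected excess risk with a $\kappa$-accurate teacher is*
$$n^{-1/(1+\nu)}+\begin{cases}\kappa^{2/(1+\nu)},&T<1,\\ \kappa^{2/(T+\nu(2-T))},&1<T<2,\\ \kappa^{2/T},&T\ge2.\end{cases}$$

### 4.2 Failure modes of loss correction

A *relabeling method* chooses a rule $t(x,y)\in\mathbb R^k$, which may depend on $(P_X,\mathcal F,\hat p,\kappa)$, and minimizes $\mathbb E_n\ell(f(X),t(X,Y))$ over $\mathcal F$. The $\gamma$-corrected loss is the case $t=s(\hat p)-\gamma^\top(y-\hat p)$. Label smoothing, probability clipping, and mixing $y$ with $s(\hat p)$ are other cases. We write $f_t$ for the population minimizer.

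The *floor* of a method on $(P_X,\mathcal F)$ is $\limsup_n\sup\mathbb E\,\mathcal E(\hat f)$, where the supremum is over $\kappa$-accurate pairs $(\hat p,p_0)$. We compare methods under the $\ell_2/\ell_4$ ratio condition used by Dao et al. Let $\mathfrak S$ consist of all pairs $(P_X,\mathcal F)$ with $M=2$, with $\mathcal F$ of any finite dimension, and with $\|v\|_4\le2\|v\|$ on $\mathcal V$.

**Theorem 5 (Suboptimality of loss correction).** *For all sufficiently small $\kappa$, the worst-case floors over $\mathfrak S$ are as follows, up to constant factors in both directions.*

| Method | $T<1$ | $1<T<2$ | $T\ge2$ |
|---|---|---|---|
| Vanilla KD | $\kappa$ | $\kappa$ | $\kappa^{2/T}$ |
| Orthogonal loss (3) | $\kappa^{3/2}$ | $1$ | $1$ |
| Best relabeling method | $\kappa^{3/2}$ | $\kappa^{1/2+1/T}$ | $\kappa^{2/T}$ |
| Best method | $\kappa^{3/2}$ | $\kappa^{\min(3/2,\,2/T)}$ | $\kappa^{2/T}$ |

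*For $1<T<2$, the third row is attained by the $\gamma$-correction that keeps only the terms of (3) with $\hat p_j\ge\sqrt\kappa$. Moreover, in this range there is a single instance on which $\mathcal E(f_t)\ge c\kappa^{1/2+1/T}$ simultaneously for all rules of the form $t(\hat p(x),y)$.*

The proof is in App. E. The last two rows differ by a power of $\kappa$ exactly when $1<T<2$. The hard instance has excess log loss $O(\kappa\log(1/\kappa))$, so the gap persists under a KL guarantee. The final claim shows that even oracle tuning of a correction based on $(\hat p(x),y)$ cannot close it. The theorem makes no claim about rules that are themselves fitted to labels as flexible functions of $x$.

The second row adds to the explanation of Dao et al. for the failure of the orthogonal loss. They point to its variance. For $T>1$, its bias alone can be of constant order.

## 5 Conclusion

The blind radius measures how much teacher error survives any use of labels. Vanilla KD reaches this floor for all students exactly when $T\ge2$. Targeted KD reaches it at lower temperatures, and for $1<T<2$ it beats every fixed loss correction polynomially in the worst case.

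Our results are worst-case over teachers, treat $k$ as fixed, and concern the ideal ACE risk rather than classification error. Step 1 of Targeted KD has infinitely many constraints, and we do not claim a polynomial-time implementation. Whether the floor can be reached efficiently, and how it scales with $k$, remain open.

## A Auxiliary lemmas

For $r\ge0$ and $\lambda>0$, let $\psi_\lambda(r)=\max_{0\le u\le1}(ru^b-\lambda u)$. This function is nonnegative and $1$-Lipschitz, and $\psi_\lambda(0)=0$.

**Lemma 6 (Expansions of the tempering map).** *Let $p,q$ be probability vectors and let $h=h(p,q)$.*

*(a) $|s(p)-s(q)|\le Ch^{\min(2\beta,1)}$.*

*(b) If $\beta>1$, then $|s(p)-s(q)-\sum_jJ_j(q)(p_j-q_j)|\le Ch^2$. If $\frac12<\beta<1$ and $0<\tau\le1$, then*
$$\Big|s(p)-s(q)-\sum_{j:\,q_j\ge\tau}J_j(q)(p_j-q_j)\Big|\le C\big(\tau^{\beta-1/2}h+\tau^{\beta-1}h^2\big).$$

*(c) If $\beta>\frac12$, then for all $a\in\mathbb R^k$ and $\lambda>0$,*
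$$\big|\langle a,s(p)-s(q)\rangle-\langle c_\lambda(q,a),p-q\rangle\big|\le C\big(\lambda h^2+\psi_\lambda(|a|)\big).$$

**Proof.** Let $D_j=p_j^\beta-q_j^\beta$. Since $|\sqrt{p_j}-\sqrt{q_j}|\le h$, we have $|D_j|\le Ch^{\min(2\beta,1)}$. The map $w\mapsto w/\sum_lw_l$ has bounded first and second derivatives on the convex set $\{w\in[0,1]^k:\sum_lw_l\ge k^{b-\beta}\}$, which contains $p^\beta$ and $q^\beta$. This proves (a). For $\beta>\frac12$ it also gives
$$s(p)-s(q)=\sum_j\frac{e_j-s(q)}{\sum_lq_l^\beta}\,D_j+O(h^2).$$

For (b), write $x=\sqrt{q_j}$ and $x+\epsilon=\sqrt{p_j}$. If $\beta>1$, Taylor's theorem gives
$$D_j-\beta q_j^{\beta-1}(p_j-q_j)=(x+\epsilon)^{2\beta}-x^{2\beta}-2\beta x^{2\beta-1}\epsilon-\beta x^{2\beta-2}\epsilon^2=O(h^2).$$
Now let $\frac12<\beta<1$. If $q_j\ge\tau$, the same difference equals $x^{2\beta}\{y^{2\beta}-1-\beta(y^2-1)\}$ with $y=1+\epsilon/x\ge0$. The expression in braces has a double zero at $1$ and grows at most quadratically, so it is at most $C(y-1)^2$ in absolute value. The difference is therefore at most $C\tau^{\beta-1}h^2$ in absolute value. If $q_j<\tau$, the mean value theorem gives
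$$|D_j|\le2(\sqrt\tau+h)^{2\beta-1}h\le2\tau^{\beta-1/2}(1+h/\sqrt\tau)\,h .$$
This proves (b).

For (c), suppose first that $|a|>2\lambda$. The left side is then at most $C|a|$, and taking $u=1$ shows $\psi_\lambda(|a|)\ge|a|/2$. Now suppose $0<|a|\le2\lambda$. If $\beta>1$, nothing is clipped and (b) applies. If $\beta<1$, define $\tau\in(0,1]$ by $|a|=2\lambda\tau^{1-\beta}$. Coordinates with $q_j\ge\tau$ are not clipped. Each other coordinate contributes at most
$$2K\lambda|p_j-q_j|\le2K\lambda(2\sqrt\tau\,h+h^2).$$
By (b), the left side is at most $C\lambda(\sqrt\tau\,h+h^2)\le C\lambda(\tau+h^2)$. Finally, taking $u=\tau$ shows $\psi_\lambda(|a|)\ge\lambda\tau$. ∎

**Lemma 7 (Cost of clipping).** *If $\omega_b(v)\le\lambda\kappa$, then $\mathbb E\psi_\lambda(|v|)\le\lambda\kappa$.*

**Proof.** Let $u(x)$ be the least maximizer in the definition of $\psi_\lambda(|v(x)|)$. If $\mathbb Eu\le\kappa$, then $\mathbb E\psi_\lambda(|v|)\le\omega_b(v)$. Otherwise $\kappa u/\mathbb Eu$ is admissible in the definition of $\omega_b$, so
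$$\mathbb E|v|u^b\le(\mathbb Eu/\kappa)^b\,\omega_b(v)\le\lambda\,\mathbb Eu,$$
and hence $\mathbb E\psi_\lambda(|v|)\le0$. ∎

**Lemma 8 (Localized concentration).** *Suppose that, on $|a|\le2M$, the function $\varphi(z,a)$ is bounded by $B$, vanishes at $a=0$, and is $w(z)$-Lipschitz in $a$, where $\mathbb E[w^2\mid X]\le B^2$. Let $\epsilon>0$ and $\bar\delta^2=\delta_n^2+\log(e/\zeta')/n$. With probability at least $1-\zeta'$,*
$$|(\mathbb E_n-\mathbb E)\varphi(Z,v(X))|\le\epsilon\|v\|^2+C_{k,B,\epsilon}\,\bar\delta^2\qquad\text{for all } v\in\mathcal V.$$

**Proof.** Let $S_r$ be the supremum of the left side over $\|v\|\le r$. The contraction inequality of Maurer (2016) states that, for $w_i$-Lipschitz maps $\varphi_i$ and independent signs,
$$\mathbb E\sup_v\sum_i\varepsilon_i\varphi_i(v(x_i))\le\sqrt2\,\mathbb E\sup_v\sum_{i,j}\varepsilon_{ij}w_iv_j(x_i).$$
Together with symmetrization and the definition of $\delta_n$, it gives $\mathbb ES_r\le C\sqrt k\,B\delta_nr$ for $r\ge\delta_n$.

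The functions in $S_r$ are bounded by $B$ and have second moments at most $B^2r^2$. Talagrand's inequality (Bousquet, 2002) therefore gives
$$S_r\le2\,\mathbb ES_r+CB\big(r\sqrt{x/n}+x/n\big)\qquad\text{with probability at least } 1-e^{-x}.$$
Apply this with $r=2^i\bar\delta$ and $x=i+\log(e/\zeta')$ for $i=0,1,\dots$. The failure probabilities sum to less than $\zeta'$, and
$$S_{2^i\bar\delta}\le C_{k,B}(1+i)2^i\bar\delta^2\le\epsilon\,4^{i-1}\bar\delta^2+C_{k,B,\epsilon}\,\bar\delta^2 .$$
For each $v$, use the least $i$ with $\|v\|\le2^i\bar\delta$. ∎

## B Proof of Thm. 1: Error floor

Assume $\rho_b>0$ and put $r=\rho_b/2$. By definition, there are $f_+,f_-\in\mathcal F$ and a function $0\le u\le1$ such that $v=f_+-f_-$ satisfies
$$\|v\|\le r,\qquad\mathbb Eu\le\kappa,\qquad\mathbb E|v|u^b\ge r^2 .$$
Let $f_*=(f_++f_-)/2$ and $s_*=\nabla\Psi(f_*)$. At each $x$, let $j\ne l$ index a largest and a smallest coordinate of $v(x)$. The coordinates sum to zero, so $v_j-v_l\ge|v|/\sqrt k$. Write $\mathbf p(a)=ae_j+(1-a)e_l$.

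**A perturbation that labels cannot see.** Define
$$g(a)=\frac{a^\beta}{a^\beta+(1-a)^\beta},\qquad G(a)=\frac{g(a/2)+g(3a/2)}2-g(a).$$
As $a\to0$, the ratio $G(a)/a^\beta$ tends to $\frac12\{(1/2)^\beta+(3/2)^\beta\}-1$, which is nonzero because $\beta\ne1$. Fix $a_0\le1/4$ such that $G$ has constant sign and $|G(a)|\ge ca^\beta$ on $(0,a_0]$. Define functions of $x$ by
$$(a,\pi)=(a_0u,\ \sigma)\ \text{ if }\beta<1,\qquad(a,\pi)=(a_0,\ \sigma u)\ \text{ if }\beta>1 .$$
In both cases $\pi a\le u/8$ and $\pi|G(a)|\ge cu^b$. Let
$$\bar s=\tfrac12s(\mathbf p(a))+\tfrac14s(\mathbf p(a/2))+\tfrac14s(\mathbf p(3a/2)).$$
Since $\pi\le\sigma\le\min_is_{*,i}$, the vector $(s_*-\pi\bar s)/(1-\pi)$ is a probability vector. It equals $s(q_*)$ for some $q_*$, because $s$ is a bijection of the simplex.

Partition the feature space into $N$ cells of mass $1/N$. Give each cell an independent uniform $U\in[0,1]$ and an independent sign $\varepsilon$. Define a teacher and two candidate truths by
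$$(\hat p,\,p^0,\,p^1)=\begin{cases}\big(\mathbf p(a),\ \mathbf p(a),\ \mathbf p(a+\varepsilon a/2)\big),&U\le\pi(x),\\ (q_*,\,q_*,\,q_*),&U>\pi(x).\end{cases}$$
Both truths lie between $\frac12\hat p$ and $\frac32\hat p$. In the first case, $\mathrm{KL}(p^1\|\hat p)\le\chi^2(p^1\|\hat p)\le a/3$. By Markov's inequality, the KL budget $\kappa$ is exceeded with probability at most $1/24$ over the construction.

Condition on the uniforms, which determine $\hat p$, and on $X_1,\dots,X_n$. If these points lie in distinct cells, averaging over the signs gives the labels the same law under $p^1$ as under $p^0$. So the two laws of the learner's input are within $n^2/N$ in total variation.

**No student suits both truths.** Averaged over the construction, $s(p^0)$ and $s(p^1)$ equal $s_*+R$ and $s_*-R$ in some order, where $R=\frac\pi2|G(a)|(e_j-e_l)$. We have $\mathbb E\langle v,R\rangle\ge c_1r^2$ for a constant $c_1\in(0,\frac12]$.

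The averaged risks are $L_\pm(f)=L_*(f)\mp\mathbb E\langle f,R\rangle$, where $L_*(f)=\mathbb E\ell(f,s_*)$ satisfies
$$0\le L_*(f)-L_*(f_*)\le\tfrac12\|f-f_*\|^2 .$$
Let $\mathcal E_\pm$ be the corresponding excess risks over $\mathcal F$. Comparing with $f_*\pm c_1v\in\mathcal F$ gives, for every $f\in\mathcal F$,
$$\mathcal E_+(f)+\mathcal E_-(f)\ge2c_1\mathbb E\langle v,R\rangle-c_1^2\|v\|^2\ge c_1^2r^2 .$$
Hence, under one of the two hypotheses, the averaged excess risk of $\hat f$ is at least $c_1^2r^2/2$ with probability at least $\frac12(1-n^2/N)$.

**Removing the averaging.** For fixed $f$, the realized risk differs from the averaged risk by a sum of $N$ independent centered terms, each bounded by $2M/N$. This difference is $2$-Lipschitz in $f\in L^2$. By compactness, its supremum over $\mathcal F$ tends to zero in probability as $N\to\infty$.

So for large $N$, with probability at least $\frac12-\frac1{24}-o(1)>\frac13$, the KL budget holds and $\mathcal E(\hat f)\ge c_1^2r^2/4$. Some realization that meets the budget therefore has this error with conditional probability at least $1/3$. ∎

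## C Proofs of Thms. 2 and 3: Vanilla and Targeted KD analyses

We use Lemma 8 and Bernstein's inequality $O(\log(en))$ times, each with failure probability $c\zeta/\log(en)$. All of the resulting bounds hold together with probability at least $1-\zeta$, with remainders at most $C\delta^2$. Taking $\varphi=|a|^2$ gives
$$\|v\|_n^2\le2\|v\|^2+C\delta^2,\qquad\|v\|^2\le2\|v\|_n^2+C\delta^2\qquad\text{for } v\in\mathcal V. \tag{5}$$

**A common reduction.** Let $\hat v=\hat f-f_0$, let $\tilde p=\hat p$ in the case of vanilla KD, and put
$$\mathcal D=\mathbb E_n\langle\hat v,\,s(\tilde p)-s(p_0)\rangle .$$
The optimality of $\hat f$ gives $\mathbb E_n[\ell(\hat f,s(p_0))-\ell(f_0,s(p_0))]\le\mathcal D$. Lemma 8 with $\varphi=\ell(f_0+a,s(p_0))-\ell(f_0,s(p_0))$ then gives
$$\mathcal E(\hat f)\le\mathcal D+\tfrac\sigma8\|\hat v\|^2+C\delta^2 .$$
Write $\omega$ and $\rho$ for the quantities with exponent $\min(\beta,\frac12)$ in Thm. 2 and exponent $b$ in Thm. 3. It suffices to prove
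$$\mathcal D\le\tfrac{3\sigma}{16}\|\hat v\|^2+C\big(\omega(\hat v)+\delta^2\big). \tag{6}$$
Indeed, (2) gives $C\omega(\hat v)\le\frac\sigma{16}\|\hat v\|^2+C'\rho^2$. Then (1) yields $\mathcal E(\hat f)\le\frac34\mathcal E(\hat f)+C(\rho^2+\delta^2)$.

**Vanilla KD.** Lemma 6(a), with the admissible choice $u=h^2(p_0,\hat p)/2$, shows that $\mathbb E\langle v,s(\hat p)-s(p_0)\rangle\le C\omega(v)$ for all $v\in\mathcal V$. Lemma 8 with $\varphi=\langle a,s(\hat p)-s(p_0)\rangle$ now gives (6). This proves Thm. 2.

**Targeted KD: the truth is feasible.** Let $\chi_j=\mathbf 1\{p_{0,j}\le4\hat p_j\}$. For each $\lambda\in\Lambda$, define
$$\varphi(z,a)=\sum_j\chi_j\,c_\lambda(\hat p,a)_j\,(y_j-p_{0,j}).$$
This function has conditional mean zero given $X$ and is bounded by $4K$. It is Lipschitz in $a$ with constant $w=\sum_j\chi_j|J_j(\hat p)|\,|y_j-p_{0,j}|$. Since $b>\frac12$,
$$\mathbb E[w^2\mid X]\le k\sum_j\chi_j|J_j(\hat p)|^2p_{0,j}\le4kK^2\sum_j\hat p_j^{\,2b-1}\le4k^2K^2 .$$
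By Lemma 8 and (5), $|\mathbb E_n\varphi(Z,v)|\le\frac\sigma{32}\|v\|_n^2+C_0\delta^2$ for all $v\in\mathcal V$, provided $C_0$ is large enough.

At $\tilde p=p_0$, the remaining coordinates contribute at most $2K\lambda\,\mathbb E_nH$ to the left side of (4), where
$$H=\sum_j(1-\chi_j)(Y_j+p_{0,j})\in[0,2].$$
If $\chi_j=0$, then $p_{0,j}\le4(\sqrt{p_{0,j}}-\sqrt{\hat p_j})^2$. Hence $\mathbb EH\le8\kappa$. Bernstein's inequality bounds both $\mathbb E_nH$ and $\mathbb E_nh^2(p_0,\hat p)$ by $C(\kappa+\delta^2)$.

Thus $p_0$ satisfies the constraints of Step 1 with $\eta_0=C(\kappa+\delta^2)$. By minimality, so does $\tilde p$.

**Targeted KD: every feasible point is good.** Suppose first that $\omega(\hat v)>\kappa$, so that $\eta_0\le C(\omega(\hat v)+\delta^2)$. Lemma 6(a) and Cauchy–Schwarz give
$$\mathcal D\le C\|\hat v\|_n\sqrt{\eta_0}\le\tfrac\sigma{16}\|\hat v\|_n^2+C\eta_0,$$
and (6) follows from (5).

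Otherwise, let $\lambda$ be the least element of $\Lambda$ with $\lambda\kappa\ge\omega(\hat v)$. Then $\lambda\kappa\le2\omega(\hat v)+1/n$. Applying (4) to both $\tilde p$ and $p_0$ gives
$$\big|\mathbb E_n\langle c_\lambda(\hat p,\hat v),\,\tilde p-p_0\rangle\big|\le2\lambda\eta_0+\tfrac\sigma{16}\|\hat v\|_n^2+2C_0\delta^2 .$$
Apply Lemma 6(c) with $q=\hat p$, once at $p=\tilde p$ and once at $p=p_0$, and subtract. This gives
$$\mathcal D\le\tfrac\sigma{16}\|\hat v\|_n^2+C_1\big(\lambda\kappa+\delta^2+\mathbb E_n\psi_\lambda(|\hat v|)\big)$$
for a constant $C_1$. Lemma 7, together with Lemma 8 applied to $\psi_\lambda(|a|)$ for every $\lambda\in\Lambda$, gives
$$\mathbb E_n\psi_\lambda(|\hat v|)\le\lambda\kappa+\tfrac\sigma{16C_1}\|\hat v\|^2+C\delta^2 .$$
With (5), this proves (6) and hence Thm. 3. ∎

## D Proof of Cor. 4: Sobolev students

**The blind radius.** If $b\le\frac12$, Cauchy–Schwarz and Jensen's inequality give $\omega_b(v)\le\kappa^b\|v\|$, so $\rho_b\le\kappa^b$. Taking $v=\kappa^b\mathbf e$ and $u\equiv\kappa$ in (2) gives $\rho_b\ge c\kappa^b$.

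Now let $b>\frac12$ and put $r=\kappa^{b/(1+\nu(2b-1))}$. The Gagliardo–Nirenberg inequality states that $\|z\|_\infty\le C\|z\|^{1-\nu}\|z\|_{H^m}^\nu$. With Hölder's inequality, it gives
$$\omega_b(v)\le\kappa^b\|v\|^{2-2b}\|v\|_\infty^{2b-1}\le C\kappa^b\|v\|^{1-\nu(2b-1)} .$$
Hence $\rho_b\le Cr$.

Conversely, fix a nonzero smooth $z$ supported inside the cube, with $\|z\|_{H^m}\le1$. Put $w=r^{1/m}$ and $v=w^{m-D/2}z(W/w)\,\mathbf e$. Then $v\in\mathcal V$ and $\|v\|\le2r$. Since $w^D\ge\kappa$, the function $u=\kappa w^{-D}\mathbf 1\{W\in[0,w]^D\}$ is admissible. It gives
$$\omega_b(v)\ge c\kappa^br^{1-\nu(2b-1)}=cr^2,$$
so $\rho_b\ge cr$ by (2).

**The sampling term.** The Sobolev ball is an ellipsoid in $L^2$ whose squared semiaxes are of order $i^{-1/\nu}$. By Cauchy–Schwarz, the expectation defining $\delta_n$ is at most
$$C\Big\{n^{-1}\sum_i\min(r^2,i^{-1/\nu})\Big\}^{1/2}\le Cr^{1-\nu}/\sqrt n$$
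at radius $r$. So we may take $\delta_n^2=Cn^{-1/(1+\nu)}$. Thms. 2 and 3 with $\zeta=1/n$ give the upper bound, and Thm. 1 gives the lower bound $c\rho_b^2$.

For the remaining lower bound, take the perfect teacher $\hat p=p_0=e_U$, and let $U$ given $W$ have law $\nabla\Psi(f(W))$ for an unknown $f\in\mathcal F$. Then $f_0=f$, and the KL divergence between two such laws is at most $\frac12\|f-f'\|^2$. This is ordinary nonparametric logistic regression. Assouad's lemma, applied to $N^D$ disjoint bumps of height $cN^{-m}$ with $N\asymp n^{1/(2m+D)}$, gives squared error at least $cn^{-1/(1+\nu)}$. Inequality (1) transfers this to the excess risk. ∎

## E Proof of Thm. 5: Suboptimality of loss correction

For a bounded rule $t$ and a finite-dimensional class, Lemma 8 and strong convexity give $\mathbb E\|\hat f-f_t\|\to0$. The rate depends on the rule only through $\sup|t|$, and not on $p_0$. Since $\mathcal E$ is Lipschitz, we may work with $f_t$.

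Write $\mathbf p(a)=ae_1+(1-a)e_2$. With $g$ as in App. B, let $S(a)=\langle\mathbf e,s(\mathbf p(a))\rangle=2g(a)-1$. Then
$$\ell\big(z\mathbf e,s(\mathbf p(a))\big)=A(z)-zS(a),\qquad A(z)=\log(2\cosh z+k-2).$$
The function $A$ is even, with $|A'|\le1$ and $c\le A''\le1$ on $[-1,1]$. The *constant class* is $\{z\mathbf e:|z|\le1\}$.

**The best method.** On $\mathfrak S$, Hölder's inequality gives
$$\mathbb E|v|u^b\le\|v\|_4\|u^b\|_{4/3}\le2\|v\|\,\kappa^{\min(b,3/4)},$$
so $\rho_b\le2\kappa^{\min(b,3/4)}$. For the converse, take $P_X$ atomless. If $b\le\frac34$, the constant class has $\rho_b\ge c\kappa^b$, by (2) with $v=\kappa^b\mathbf e$ and $u\equiv\kappa$.

If $b>\frac34$, take a set $B$ of mass $\kappa$ and let $\phi=1+\kappa^{-1/4}\mathbf 1_B$, so that $1\le\|\phi\|\le\|\phi\|_4\le2$. Use the class $\{\theta\phi\,\mathbf e:|\theta|\le\kappa^{3/4}/2\}$. Taking $v=\kappa^{3/4}\phi\,\mathbf e$ and $u=\mathbf 1_B$ in (2) gives $\rho_b\ge c\kappa^{3/4}$.

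Thms. 1–3 with $\zeta=1/n$ now give the last row, which also lower bounds the other rows.

**Upper bounds for relabeling.** Suppose $|\mathbb E[t\mid X]-s(p_0)|\le B_1+B_2$, and let $v=f_t-f_0$. The optimality of $f_t$ gives
$$\mathcal E(f_t)\le\mathbb E\,|v|(B_1+B_2)\le\|v\|\big(\|B_1\|+2\|B_2\|_{4/3}\big).$$
By (1), $\mathcal E(f_t)\le C(\|B_1\|^2+\|B_2\|_{4/3}^2)$. Since $h^2\le2$, we have $\|h^2\|_{4/3}^2\le C\kappa^{3/2}$.

Lemma 6(a) now gives $C\kappa^{\min(2\beta,1)}$ for vanilla KD. Lemma 6(b) gives $C\kappa^{3/2}$ for the orthogonal loss when $\beta>1$. For $\frac12<\beta<1$ and the rule truncated at $\tau=\sqrt\kappa$, it gives
$$C\big(\tau^{2\beta-1}\kappa+\tau^{2\beta-2}\kappa^{3/2}\big)=2C\kappa^{\beta+1/2}.$$
These three rules are bounded uniformly over teachers. Finally, $\mathcal E\le C$ always holds.

**Lower bounds for vanilla KD and the orthogonal loss.** Use the constant class. For vanilla KD, take $\hat p=\mathbf p(\frac12)$ and $p_0=\mathbf p(a)$ with $a=\frac12+\frac12\sqrt\kappa$, so that $h^2\le\chi^2=\kappa$. The student is $z=0$, and its excess risk is at least $S(a)^2/2\ge c\kappa$.

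For the orthogonal loss with $\beta<1$, take $\hat p=\mathbf p(\tau)$ and $p_0=\mathbf p(\kappa/2)$ with $0<\tau<\kappa/2$. Then $h^2\le\sum_j|p_{0,j}-\hat p_j|\le\kappa$, while
$$\mathbb E\langle\mathbf e,t\rangle=S(\tau)+S'(\tau)(\kappa/2-\tau)\to\infty\qquad\text{as }\tau\to0 .$$
For small $\tau$ the student is therefore $z=1$. Comparing with $z=-1$ gives excess risk at least $-2S(\kappa/2)$, which exceeds $1$ for small $\kappa$.

**Lower bound for all relabeling rules.** Let $\frac12<\beta<1$, and put
$$d=\lceil4/\kappa\rceil,\qquad\tau=d^{-1/2},\qquad\alpha=d^{-3/4},\qquad\Delta=\alpha\tau^{\beta-1}=d^{-1/4-\beta/2}.$$
Then $\Delta^2\asymp\kappa^{1/2+\beta}$. As $\kappa\to0$, we have $\alpha=o(\Delta)$ and $\Delta=o(d^{-1/2})$.

*The student.* Let $X=(I,\xi_0,\dots,\xi_d)$, where $I$ is uniform on $\{1,\dots,d\}$ and the $\xi_i$ are independent signs. The feature space is finite, so every rule is bounded. Define
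$$\phi_i=\begin{cases}d^{1/4}\xi_i,&i=I,\\ \xi_i,&i\ne I,\end{cases}\qquad\mathcal F=\big\{\langle\theta,\phi\rangle\,\mathbf e:\ |\theta|\le(2d)^{-1/2}\big\}.$$
Since $|\phi|^2\le2d$, we have $|\langle\theta,\phi\rangle|\le1$ on this class. The features are centered and orthogonal, with variances in $[1,2]$. Conditioning on $I$ gives
$$\mathbb E\langle\theta,\phi\rangle^4\le3\,\mathbb E\big(|\theta|^2+\sqrt d\,\theta_I^2\big)^2\le12|\theta|^4 .$$
Hence $(P_X,\mathcal F)\in\mathfrak S$.

*The truths.* Let $\hat p\equiv\mathbf p(\tau)$. The $2d$ sets $B_{i,\pm}=\{I=i,\ \xi_i=\pm1\}$ partition the space into parts of equal mass. For $\iota\in\{0,1\}$, and for $B$ empty or equal to one of these sets, let
$$p_0=\mathbf p(\pi),\qquad\pi=\tau+\iota\alpha\xi_0+\tfrac12\mathbf 1_B .$$
Each truth satisfies
$$\mathbb Eh^2\le\frac{\alpha^2}{\tau(1-\tau)}+2P(B)\le\frac3d\le\kappa .$$
The same calculation, with $\log(1/\tau)$ in place of $2$, bounds the excess log loss by $C\kappa\log(1/\kappa)$.

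*Reduction to moments.* The true risk and the relabeled risk are $Q(\theta)-\langle\theta,\mu\rangle$ and $Q(\theta)-\langle\theta,\mu^t\rangle$, where
$$Q(\theta)=\mathbb EA(\langle\theta,\phi\rangle),\qquad\mu=\mathbb E[\phi S(\pi)],\qquad\mu^t=\mathbb E[\phi\,(t_0+\Gamma\pi)].$$
Here $t_0(x)=\langle\mathbf e,t(x,e_2)\rangle$ and $\Gamma(x)=\langle\mathbf e,t(x,e_1)-t(x,e_2)\rangle$. We have $\nabla Q(0)=0$, and the eigenvalues of $\nabla^2Q$ lie in $[c,2]$ on the parameter ball.

Because $S'\asymp\tau^{\beta-1}$ on $[\tau/2,2\tau]$, the fourth moment bound gives
$$|\mu|\le2\|S(\pi)-S(\tau)\|_{4/3}\le C(\Delta+\alpha)\le C\Delta .$$
So the true minimizer satisfies $|\theta^*|\le C\Delta$. Suppose $\mathcal E(f_t)\le\epsilon^2\Delta^2$ for some $\epsilon\le1$. By (1), the relabeled minimizer $\theta^t$ is within $C\epsilon\Delta$ of $\theta^*$. Both are interior points, since $\Delta=o(d^{-1/2})$. Their first-order conditions give
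$$|\mu^t-\mu|=|\nabla Q(\theta^t)-\nabla Q(\theta^*)|\le C\epsilon\Delta. \tag{7}$$
Assume that this holds for every truth above.

*Diffuse errors force a large correction.* Passing from $(\iota,B)=(0,\emptyset)$ to $(1,\emptyset)$ changes $\mu_0^t$ by $\alpha\,\mathbb E\Gamma$. It changes $\mu_0$ by $\frac12\{S(\tau+\alpha)-S(\tau-\alpha)\}\ge c\Delta$. By (7),
$$\alpha\,\mathbb E\Gamma\ge(c-C\epsilon)\Delta. \tag{8}$$

*Concentrated errors force a small correction.* Passing from $(0,\emptyset)$ to $(0,B_{i,\pm})$ changes $\pm\mu_i^t$ by $\frac12d^{1/4}\,\mathbb E[\Gamma\mathbf 1_{B_{i,\pm}}]$. It changes $\pm\mu_i$ by at most $2d^{1/4}/(2d)=\alpha$. Applying (7) and averaging over the $2d$ sets gives
$$\tfrac14\alpha\,\mathbb E\Gamma\le\alpha+C\epsilon\Delta. \tag{9}$$
Since $\alpha=o(\Delta)$, inequalities (8) and (9) are incompatible when $\epsilon$ is a small constant and $\kappa$ is small. So some truth has $\mathcal E(f_t)\ge c\Delta^2$.

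*A single hard instance.* If $t$ depends on $x$ only through $\hat p(x)$, then $t_0$ and $\Gamma$ are constants. Under the one truth $(\iota,B)=(1,B_{1,+})$,
$$\mu_0^t=\alpha\Gamma,\qquad\mu_1^t=\alpha\Gamma/4,\qquad\mu_0\ge c\Delta,\qquad|\mu_1|\le\alpha .$$
The third relation holds because $S$ is increasing and $B_{1,+}$ has mass at most $\frac12$. The fourth holds because $\phi_1$ is centered and independent of $\xi_0$. Inequality (7) for this truth alone would again imply (8) and (9). Hence $\mathcal E(f_t)\ge c\Delta^2$ for every such rule. ∎
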